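# Beyond the Normal Approximation With Latin Hypercube Sampling: A Saddlepoint Theorem for Z-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Latin Hypercube Sampling (LHS), $Z$-estimators are known to be asymptotically normal. We sharpen this result in two ways. Under hypotheses weaker than those of the known Central Limit Theorem, we prove that the normal approximation holds over convex sets at the optimal rate $n^{-1/2}$. For Lipschitz estimating functions, we then determine the law of the estimator on a fixed neighbourhood of the true parameter, with relative error $O(1/n)$ and an exponentially small remainder. The exponent in this formula is a minimal entropy among laws with uniform marginals, and the prefactor contains a Fredholm determinant. We deduce an Edgeworth expansion and a comparison with independent sampling for large deviations. In Poisson regression, the two designs have the same normal limit, but large errors are exponentially less likely under LHS.

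## 1 Introduction

Latin Hypercube Sampling (LHS) [1] is a standard design for computer experiments. It stratifies all the inputs of a code at once, at the price of dependence between the $n$ sample points.

Most of its theory concerns the sample mean. Stein [2] found the asymptotic variance, Owen [3] proved a Central Limit Theorem (CLT), and Loh [4] gave a Berry–Esseen bound. Large deviation bounds appear in [5], and quantiles are treated in [6]. For statistics of one random permutation, which correspond to two inputs, there are also Edgeworth expansions [7], moderate deviations [8] and a large deviation principle [9]. Hakimi [10] extended the CLT under LHS to $Z$-estimators with twice differentiable estimating functions. That theorem gives no rate and does not measure the probability of a large error.

For independent and identically distributed (i.i.d.) samples, much more is known. Berry–Esseen bounds for $Z$-estimators are given in [11], and saddlepoint approximations with relative error $O(1/n)$ in [12, 13, 14].

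This paper obtains both kinds of result under LHS, for any number of inputs. Theorem 2 gives the optimal rate in the CLT of [10] under weaker hypotheses. Theorem 3, the main result, shows that near the true parameter the law of the estimator is described, with relative error $O(1/n)$, by

$$p_n(\theta)=\Big(\frac n{2\pi}\Big)^{q/2}\frac{|\det A_\theta|}{\sqrt{D_\theta\,\det R_\theta}}\;e^{-nI(\theta)}. \tag{1}$$

Here $I(\theta)$ is the least relative entropy of a law that has uniform input marginals and satisfies the estimating equation at $\theta$. The determinant $D_\theta$ has no counterpart under i.i.d. sampling. To our knowledge, with three or more inputs this is new even for the sample mean.

Several ideas come from earlier work. Exponential tilting and the counting of zeros with a Jacobian weight follow [12, 13, 14], and saddlepoint formulas without a true density appear in [15]. Our main tool is an asymptotic formula for multidimensional permanents. For matrices, the determinant formula goes back to McCullagh [16]; see [17, 18] for Pal's continuum version and recent proofs. Barvinok [19] showed that multidimensional permanents do not vanish near the all-ones array. The expansion we use is related to the major arc analysis of [20], and the pairing bound for oscillating products to [21].

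Section 2 defines LHS and establishes the properties we need. Section 3 introduces $Z$-estimators and the quantities in (1). Section 4 contains the two theorems, and Section 5 applies the second to Generalized Linear Models.

## 2 Notation, definitions and properties of LHS

Let $X=(X_1,\dots,X_d)$ be uniform on $\mathcal X=[0,1]^d$. Unspecified integrals are taken over $\mathcal X$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathcal C$ for the convex Borel subsets of $\mathbb R^q$. Positive constants $c,C$ may change from line to line and never depend on $n$. All asymptotic statements are for $n$ large enough.

Take independent uniform permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,n\}$ and independent uniform variables $u_j^{(i)}$ on $[0,1]$. The LHS design has rows $x^{(1)},\dots,x^{(n)}$, with
$$x^{(i)}_j=(\pi_j(i)-u_j^{(i)})/n.$$
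The $n$ intervals of length $1/n$ partitioning $[0,1]$ are the *strata*, and their $d$-fold products are the *cells*.

A function is *additive* if it has the form $\sum_j a_j(x_j)$. The projection onto additive functions and its remainder are
$$\Pi f=\sum_j\mathbb E(f\mid X_j)-(d-1)\mathbb Ef,\qquad f_{rem}=f-\Pi f.$$
We set $R_f=\mathbb E(f_{rem}f_{rem}^T)$.

**Proposition 1** (Stein [2], Loh [4])**.** *Let $g:\mathcal X\to\mathbb R^q$ be square integrable, and let $G_n=n^{-1}\sum_ig(x^{(i)})$. Then $G_n$ is unbiased and $n\operatorname{Cov}G_n\to R_g$. If also $\mathbb E\|g\|^3<\infty$ and $R_g$ is non-singular, then*
$$\sup_{B\in\mathcal C}\big|\mathbb P(\sqrt n(G_n-\mathbb Eg)\in B)-\mathcal N_q(0,n\operatorname{Cov}G_n)(B)\big|\le Cn^{-1/2}.$$

For $x,y\in\mathcal X$, let $x^{[j]},y^{[j]}$ be the points obtained by exchanging their $j$th coordinates. For real $g$, put
$$\square_jg(x,y)=g(x)+g(y)-g(x^{[j]})-g(y^{[j]}).$$
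In the ANOVA decomposition $g=\sum_ug_u$, we have $\iint(\square_jg)^2=4\sum_{u\ni j,\,|u|\ge2}\int g_u^2$. Hence
$$\sum_j\iint(\square_jg)^2\ge8\int g_{rem}^2. \tag{2}$$

Let $m=\lfloor n/2\rfloor$ and $\mathbf p_k=(x^{(2k-1)},x^{(2k)})$ for $k\le m$. Starting from an LHS design, exchange each coordinate within each pair independently with probability $1/2$. The result is again an LHS design. We may therefore suppose that our design was generated in this way, and we let $\mathcal G$ be the $\sigma$-field of the starting design. **Given $\mathcal G$, the pairs $\mathbf p_k$ are independent.**

**Lemma 1.**

1. *For measurable $H:\mathcal X^2\to[0,1]$ and $\epsilon>0$,*
$$\mathbb P\Big(\Big|\frac1m\sum_kH(\mathbf p_k)-\iint H\Big|>\epsilon\Big)\le Ce^{-cn},$$
*with $c,C$ depending only on $d$ and $\epsilon$.*
2. *If $f$ is real and $\int f=0$, then $\mathbb E(\sum_if(x^{(i)}))^4\le C_d\,[\,n\int f^4+n^2(\int f^2)^2]$.*

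*Proof.* 1. The law of $\mathbf p_k$ is within $d/n$ of the uniform law in total variation. Following Maurey [22], reveal the $2dn$ values $\pi_j(i),u_j^{(i)}$ one at a time. Two outcomes of one step can be coupled, using a transposition if necessary, so that the final designs differ in at most two rows. The Doob martingale of $\sum_kH(\mathbf p_k)$ thus has increments bounded by $2$, and Azuma's inequality applies.

2\. For $k\le4$, the first $k$ rows have density $c_{n,k}\prod_{a<b}(1-e_{ab})$. Here $c_{n,k}\le C_d$, and $e_{ab}$ indicates that rows $a,b$ share a stratum in some coordinate. The fourth moment is a bounded number of terms $O(n^k)\,\mathbb E\prod_{a\le k}f(x^{(a)})^{\alpha_a}$, with $\alpha_a\ge1$ and $\sum\alpha_a=4$.

Expand the density as a sum over graphs. Each integral factorizes over connected components. A component with $v$ vertices and total exponent $\alpha$ contributes $0$ if $\alpha=1$. Otherwise it contributes at most $Cn^{1-v}\int|f|^\alpha$: bound the product by $\sum_a|f(x^{(a)})|^\alpha$, keep a spanning tree, and use $\int e_{ab}\,dx^{(b)}\le d/n$. Only one component with $\alpha=4$, or two with $\alpha=2$, can remain. ∎

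We now study $\mathbb E\prod_iF(x^{(i)})$ for $F$ in the Banach space of bounded complex Borel functions on $\mathcal X$. We begin with a local complex form of Sinkhorn scaling.

**Proposition 2.** *On a neighbourhood of the constant function $1$, there is a holomorphic map $F\mapsto a_F$ into the additive functions, with $\|a_F\|_\infty\le4d\|F-1\|_\infty$, such that $\rho_F=Fe^{-a_F}$ satisfies $\mathbb E(\rho_F\mid X_j)=1$ for all $j$. If $F$ is real, or constant on cells, so is $a_F$. The function $\Lambda(F)=\int a_F$ has derivative*
$$\Lambda'(F)G=\int Ge^{-a_F}. \tag{3}$$

*Proof.* The marginal conditions say that $a$ is a fixed point of $a\mapsto\Pi(a+Fe^{-a}-1)$. This map has derivative $b\mapsto\Pi((1-Fe^{-a})b)$, and $\Pi$ has norm at most $2d$. It is therefore a $\frac12$-contraction when $a$ and $F-1$ are small. Its iterates from $0$ converge uniformly in $F$ and preserve the stated properties.

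Differentiating $\int Fe^{-a_F}=1$ in the direction $G$ gives $\int Ge^{-a_F}=\int\rho_F\,a'_F(G)$. The last integral equals $\int a_F'(G)$, since $a'_F(G)$ is additive. ∎

Let $\rho=1+h$, with $\mathbb E(h\mid X_j)=0$ for all $j$, and put $h_{jl}(s,t)=\mathbb E(h\mid X_j=s,X_l=t)$. Define an operator on $L^2([0,1])^d$ by
$$(Tf)_j(s)=\sum_{l\ne j}\int_0^1h_{jl}(s,t)f_l(t)\,dt.$$
Its Hilbert–Schmidt norm is at most $d\|h\|_\infty$. For small $h$, its regularized Fredholm determinant $D(\rho)=\det_2(\mathrm{Id}+T)$ is given by
$$D(\rho)^{-1/2}=\exp\sum_{\ell\ge2}\frac{(-1)^\ell}{2\ell}\operatorname{tr}T^\ell. \tag{4}$$

**Proposition 3.** *Let $\bar F$ be obtained by averaging $F$ on each cell. There is $\delta=\delta(d)>0$ such that, uniformly for $\|F-1\|_\infty\le\delta$,*
$$\mathbb E\prod_{i=1}^nF(x^{(i)})=e^{n\Lambda(\bar F)}\big(D(\rho_{\bar F})^{-1/2}+O(1/n)\big). \tag{5}$$
*If $F$ is also $L$-Lipschitz, then $\Lambda(\bar F)=\Lambda(F)+O(n^{-2})$, and (5) holds with $F$ in place of $\bar F$. The constants then depend also on $L$.*

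*Proof.* Given the permutations, the rows are independent and uniform in their cells, so we may replace $F$ by $\bar F$ on the left. Each stratum is used once, so $\sum_ia_{\bar F}(x^{(i)})=n\Lambda(\bar F)$. With $h=\rho_{\bar F}-1$, it remains to evaluate
$$\mathbb E\prod_i(1+h(x^{(i)}))=\sum_{k=0}^nE_k,\qquad E_k=\binom nk\mathbb E\prod_{i\le k}h(x^{(i)}).$$
Choose $\delta$ so that $e(2e)^d\|h\|_\infty\le\frac12$.

For a permutation $\sigma$ of $\{1,\dots,k\}$, let $|\sigma|$ be $k$ minus its number of cycles. We have
$$\mathbf 1\{s_1,\dots,s_k\text{ distinct}\}=\det(\mathbf 1\{s_a=s_b\})_{a,b}=\sum_\sigma(-1)^{|\sigma|}\mathbf 1\{s\circ\sigma=s\}.$$
Apply this to the strata in each coordinate. With $\kappa_k=n^k(n-k)!/n!$, we get
$$E_k=\kappa_k^{d-1}\frac{n^k}{k!}\sum_{\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)}(-1/n)^{|\boldsymbol\sigma|}\,t(\boldsymbol\sigma),\qquad|\boldsymbol\sigma|=\sum_j|\sigma_j|.$$
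Here $t(\boldsymbol\sigma)$ is the mean of the product of $h$ at $k$ points. In coordinate $j$, the points in one cycle of $\sigma_j$ share one uniform value, and all these values are independent.

If some index is moved by at most one $\sigma_j$, then $t(\boldsymbol\sigma)=0$, because the one-dimensional marginals of $h$ vanish. A permutation moving $v$ indices has $|\sigma|\ge v/2$, with equality only for involutions. Thus $t(\boldsymbol\sigma)\ne0$ forces $|\boldsymbol\sigma|\ge k$. In case of equality, all $\sigma_j$ are involutions and each index is moved by exactly two of them.

In that case, draw each transposition of $\sigma_j$ as an edge of colour $j$. The graph is a union of cycles of length at least two, in which adjacent edges have different colours. The weight $t$ factorizes over these cycles. The coloured cycles on a given set of $\ell$ indices have total weight $\frac12(\ell-1)!\operatorname{tr}T^\ell$. By the exponential formula and (4),
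$$\sum_{k\ge0}b_k=D(\rho_{\bar F})^{-1/2},\qquad b_k=\frac{(-1)^k}{k!}\sum_{|\boldsymbol\sigma|=k}t(\boldsymbol\sigma).$$

To bound the errors, use $\sum_\sigma z^{|\sigma|}=\prod_{i<k}(1+iz)$, which gives $\sum_{\boldsymbol\sigma}k^{-|\boldsymbol\sigma|}\le2^{dk}$. With $\chi=2^de\|h\|_\infty$, it follows for $1\le k\le n$ that
$$|b_k|\le\chi^k,\qquad\frac{n^k}{k!}\sum_{|\boldsymbol\sigma|>k}n^{-|\boldsymbol\sigma|}|t(\boldsymbol\sigma)|\le\frac{n^k}{k!}\Big(\frac kn\Big)^{k+1}2^{dk}\|h\|_\infty^k\le\frac kn\chi^k.$$
The first bound also holds for $k>n$. Moreover $1\le\kappa_k\le e^k$ and $1-\kappa_k^{-1}\le k^2/n$, so $\kappa_k^{d-1}-1\le de^{dk}k^2/n$. Hence
$$|E_k-b_k|\le(d+1)k^22^{-k}/n.$$
Summing over $k$ proves (5).

If $F$ is Lipschitz, then $\|F-\bar F\|_\infty=O(1/n)$. After decreasing $\delta$, Cauchy's estimates bound the first two derivatives of $a_F$, $\Lambda(F)$ and $D(\rho_F)^{-1/2}$. By (3), $\Lambda'(\bar F)(F-\bar F)=0$, since $a_{\bar F}$ is constant on cells. Taylor's formula gives the last assertions. ∎

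For functions far from $1$, we measure oscillation by
$$\beta_j(F)=\iint F(x)F(y)\overline{F(x^{[j]})F(y^{[j]})}\,dx\,dy.$$
Separating the $j$th coordinate from the others, this equals $\int_0^1\int_0^1|\int F(s,w)\overline{F(s',w)}\,dw|^2ds\,ds'$. The Cauchy–Schwarz inequality gives
$$\Big|\int F\Big|^4\le\beta_j(F)\le\Big(\int|F|^2\Big)^2. \tag{6}$$

**Proposition 4.** *For every $\eta>0$, there are $\delta_\eta,c,C>0$ with the following property. If $\|F_0\|_\infty\le1$, $\min_j\beta_j(F_0)\le1-\eta$ and $\|F-F_0\|_\infty\le\delta_\eta$, then $|\mathbb E\prod_iF(x^{(i)})|\le Ce^{-cn}$.*

*Proof.* Take a minimizing $j$, suppose $\delta_\eta\le1$, and put $H_F(x,y)=\frac12|F(x)F(y)+F(x^{[j]})F(y^{[j]})|$. Averaging over the exchanges in coordinate $j$ gives
$$\Big|\mathbb E\prod_iF(x^{(i)})\Big|\le2\,\mathbb E\prod_kH_F(\mathbf p_k).$$
We have $H_F\le H_{F_0}+3\delta_\eta$. Also $\iint H_{F_0}^2\le(1+\beta_j(F_0))/2$, so $\iint H_{F_0}\le1-\eta/4$. By Lemma 1 and the arithmetic–geometric mean inequality, the right side is at most
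$$2(1-\eta/8+3\delta_\eta)^m+Ce^{-c_0n}(1+3\delta_\eta)^m,$$
where $c_0$ does not depend on $\delta_\eta$. Take $\delta_\eta$ small. ∎

## 3 Z-estimators: definitions and properties

We allow the code to have a random output $Z$, and write $P$ for the law of $Y=(X,Z)$. Given the design, the outputs $z^{(i)}$ are independent, with the law of $Z$ given $X=x^{(i)}$. Put $y^{(i)}=(x^{(i)},z^{(i)})$. The *deterministic case*, which is the setting of the theorem in [10], is $Y=X$.

Let $\psi_\theta(y)\in\mathbb R^q$ be measurable, with $\theta$ in an open subset of $\mathbb R^q$. A $Z$-estimator is a zero of
$$\Psi_n(\theta)=\frac1n\sum_i\psi_\theta(y^{(i)}).$$
Throughout, $\mathbb E\psi_{\theta_0}=0$, and $\mathcal B_r$ is the closed ball of radius $r$ about $\theta_0$. Let $\dot\psi_\theta$ be the derivative in $\theta$ where it exists, and $0$ elsewhere. Its sample mean is $\dot\Psi_n(\theta)$. Using the same formula for $\Pi$ on functions of $Y$, we set
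$$A=\mathbb E\dot\psi_{\theta_0},\qquad R=R_{\psi_{\theta_0}},\qquad V=A^{-1}RA^{-T}.$$
The CLT of [10] states that $\sqrt n(\hat\theta_n-\theta_0)$ tends in law to $\mathcal N_q(0,V)$. To obtain a rate, we use the following result for independent variables.

**Theorem 1** (Shao and Zhang [11, Corollary 2.3])**.** *Let $U_1,\dots,U_m$ be independent. Let $\xi_k\in\mathbb R^q$ be a centred function of $U_k$, and suppose $\Sigma=\sum_k\operatorname{Cov}\xi_k\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$. Let $S$ be a function of all the $U_k$. If $\Delta\ge\|S-\sum_k\xi_k\|$ and $\Delta_k$ is independent of $U_k$, then*
$$\sup_{B\in\mathcal C}|\mathbb P(S\in B)-\mathcal N_q(0,\Sigma)(B)|\le C_{q,\sigma}\,\mathbb E\Big[\sum_k\|\xi_k\|^3+\Big\|\sum_k\xi_k\Big\|\Delta+\sum_k\|\xi_k\||\Delta-\Delta_k|\Big].$$

For the saddlepoint formula, put $F_{\zeta,\theta}(x)=\mathbb E(e^{\zeta^T\psi_\theta}\mid X=x)$ for $\zeta\in\mathbb C^q$. We use four hypotheses, for $\theta,\theta'$ in some ball about $\theta_0$.

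- **(H1)** $\|\psi_\theta\|\le M$ and $\|\psi_\theta-\psi_{\theta'}\|\le M\|\theta-\theta'\|$, where $\sup_x\mathbb E(e^{\alpha M(Y)}\mid X=x)<\infty$ for some $\alpha>0$.
- **(H2)** For almost every $y$, the map $\theta\mapsto\psi_\theta(y)$ is $C^1$ on a neighbourhood of $\theta_0$, which may depend on $y$. The matrices $A$ and $R$ are non-singular.
- **(H3)** $F_{\zeta,\theta}$ is Lipschitz in $x$, uniformly in $\theta$ and in small complex $\zeta$.
- **(H4)** For each $\tau>0$, there are $\eta>0$ and a neighbourhood of $\theta_0$ on which $\min_j\beta_j(F_{\mathrm it,\theta})\le1-\eta$ for all real $t$ with $\|t\|\ge\tau$.

Hypothesis (H4) replaces Cramér's condition. We now show that it is automatic for Lipschitz deterministic models.

**Lemma 2.** *Let $G$ be real and $L$-Lipschitz on $[0,1]^k$, with $\max G-\min G\ge b>0$. For $\tau>0$, there is $\eta=\eta(k,L,b,\tau)>0$ such that $\int_{[0,1]^k}(1-\cos sG)\ge\eta$ for all $s\ge\tau$.*

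*Proof.* Let $w_0,w_1$ minimize and maximize $G$, and let $\alpha=b/(4L\sqrt k)\le\frac14$. For $w$ in the cube and $0\le l\le1$, set
$$\gamma_w(l)=(1-\alpha)(w_0+l(w_1-w_0))+\alpha w.$$
Then $G\circ\gamma_w$ is $L\sqrt k$-Lipschitz, and its range contains an interval of length $b/2$. A change of variables gives
$$\int_0^1(1-\cos sG(\gamma_w(l)))\,dl\ge\frac b{2L\sqrt k}\Big(1-\frac{|\sin(sb/4)|}{sb/4}\Big).$$
Average over $w$. For each $l$, the point $\gamma_w(l)$ has density at most $\alpha^{-k}$, and the claim follows. ∎

**Proposition 5.** *In the deterministic case, suppose that $\psi$ is Lipschitz in $(\theta,x)$ for $\theta$ near $\theta_0$, and that (H2) holds. Then (H1)–(H4) hold.*

*Proof.* Only (H4) needs an argument. By (2) and the non-singularity of $R$, there is $b>0$ with the following property. For $\theta$ near $\theta_0$ and every unit vector $v$, some $G=\square_j(v^T\psi_\theta)$ has $\|G\|_\infty\ge b$. These functions are uniformly Lipschitz and vanish when $x=y$. Since $\beta_j(F_{\mathrm isv,\theta})=\iint\cos sG$, Lemma 2 applies. ∎

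This covers, for example, Huber regression of a Lipschitz code on Lipschitz basis functions, provided $A,R$ are non-singular and the residual at $\theta_0$ almost surely avoids the two corners of the score.

We can now define the terms of (1). With $\mathrm{KL}$ denoting relative entropy, let
$$I(\theta)=\min\big\{\mathrm{KL}(Q\,\|\,P):\ \mathbb E_Q\psi_\theta=0,\ \text{each }X_j\text{ is uniform under }Q\big\}. \tag{7}$$
Let $Q_\theta$ be the minimizer and $\rho_\theta$ the density of $X$ under it. Put
$$A_\theta=\mathbb E_{Q_\theta}\dot\psi_\theta,\qquad D_\theta=D(\rho_\theta).$$
Finally, $R_\theta$ is the covariance under $Q_\theta$ of the residual of $\psi_\theta$ after projection, in $L^2(Q_\theta)$, onto the additive functions of $X$.

**Proposition 6.** *Assume (H1) and (H2), and put $K_\theta(\zeta)=\Lambda(F_{\zeta,\theta})$. For $\theta$ near $\theta_0$, the function $K_\theta$ has a unique real critical point $\lambda_\theta$ near $0$, and $\lambda_\theta=O(\|\theta-\theta_0\|)$. Problem (7) has the unique solution*
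$$dQ_\theta/dP=\exp\big(\lambda_\theta^T\psi_\theta-a_F(X)\big),\qquad F=F_{\lambda_\theta,\theta}.$$
*Moreover $K_\theta(\lambda_\theta)=-I(\theta)$ and $\nabla^2K_\theta(\lambda_\theta)=R_\theta$. As $u=\theta-\theta_0\to0$,*
$$A_\theta\to A,\qquad R_\theta\to R,\qquad D_\theta\to1,\qquad I(\theta)=\tfrac12u^TV^{-1}u+o(\|u\|^2).$$

*Proof.* By (H1), $F_{\zeta,\theta}$ is holomorphic in small $\zeta$ and Lipschitz in $\theta$, both in supremum norm. The derivatives of $K_\theta$ are therefore jointly continuous.

For small real $\lambda$, write $a=a_{F_{\lambda,\theta}}$ and $dQ=e^{\lambda^T\psi_\theta-a}dP$. Then $\mathbb E_Qb(X)=\int b$ for every bounded additive $b$. Differentiating in $\lambda$ shows that $\psi_\theta-\nabla_\lambda a$ is orthogonal in $L^2(Q)$ to the additive functions. With (3), this gives
$$\nabla K_\theta(\lambda)=\mathbb E_Q\psi_\theta,\qquad\nabla^2K_\theta(\lambda)=\mathbb E_Q(\psi_\theta-\nabla_\lambda a)(\psi_\theta-\nabla_\lambda a)^T. \tag{8}$$
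The Hessian is $R$ at $(\lambda,\theta)=(0,\theta_0)$. Also $K_\theta(0)=0$ and $\nabla K_\theta(0)=Au+o(\|u\|)$. Local strong convexity gives $\lambda_\theta$, its bound, and the quadratic expansion of $-K_\theta(\lambda_\theta)$.

The stated law $Q_\theta$ is feasible in (7), and every feasible $Q'$ satisfies Csiszár's identity [23]:
$$\mathrm{KL}(Q'\|P)=\mathrm{KL}(Q'\|Q_\theta)+\mathbb E_{Q'}(\lambda_\theta^T\psi_\theta-a)=\mathrm{KL}(Q'\|Q_\theta)-K_\theta(\lambda_\theta).$$
This identifies the minimizer and the minimum. The remaining limits follow from continuity and dominated convergence. ∎

## 4 The distribution of Z-estimators under LHS

We first give the rate in the CLT. The hypotheses below are implied by those of the CLT in [10, Theorem 3], and they do not require a second derivative.

**Theorem 2.** *In the deterministic case, assume that:*

1. *$\mathbb E\|\psi_{\theta_0}\|^3<\infty$ and $R$ is non-singular;*
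2. *$\mathbb E\|\dot\psi_{\theta_0}\|^2<\infty$ and $A$ is non-singular;*
3. *$\|\psi_{\theta_0+u}-\psi_{\theta_0}-\dot\psi_{\theta_0}u\|\le M\|u\|^2$ for $u$ in a fixed neighbourhood of $0$, with $\mathbb EM^2<\infty$.*

*Let $\Sigma_n=n\operatorname{Cov}\Psi_n(\theta_0)$, which tends to $R$. There are $r,C>0$ such that every estimator $\hat\theta_n$ satisfies*
$$\sup_{B\in\mathcal C}\big|\mathbb P(\sqrt n(\hat\theta_n-\theta_0)\in B)-\mathcal N_q(0,A^{-1}\Sigma_nA^{-T})(B)\big|\le\frac C{\sqrt n}+\mathbb P(\hat\theta_n\text{ is not a zero of }\Psi_n\text{ in }\mathcal B_r).$$
*If $\psi$ is continuous in $\theta$, such a zero exists with probability $1-O(1/n)$.*

*Proof.* Multiplying $\psi$ by $-A^{-1}$, we may assume $A=-\mathrm{Id}$.

*Linearization.* Put $W=\sqrt n\,\Psi_n(\theta_0)$, $\dot W=\sqrt n(\dot\Psi_n(\theta_0)-A)$ and $\kappa=\mathbb EM+1$. Take $r\le1/(4\kappa)$ small. By Proposition 1 and Chebyshev's inequality, with probability $1-O(1/n)$,
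$$\|W\|\le r\sqrt n/2,\qquad\|\dot W\|\le\sqrt n/4,\qquad n^{-1}\sum_iM(x^{(i)})\le\kappa.$$
On this event, for $\|u\|\le r$,
$$\|\Psi_n(\theta_0+u)+u-n^{-1/2}W\|\le n^{-1/2}\|\dot W\|\|u\|+\kappa\|u\|^2\le\|u\|/2.$$
Thus $u\mapsto u+\Psi_n(\theta_0+u)$ preserves the ball of radius $r$, and Brouwer's theorem gives the last assertion. For any zero $\theta_0+u$ in $\mathcal B_r$, the same inequality gives $\sqrt n\|u\|\le2\|W\|$ and
$$\|\sqrt n\,u-W\|\le C_0n^{-1/2}\|W\|(\|W\|+\|\dot W\|).$$

*Truncation.* Let $g=\psi_{\theta_0}\mathbf 1\{\|\psi_{\theta_0}\|\le\sqrt n\}$ and $\tilde W=n^{-1/2}\sum_ig(x^{(i)})$. Then $\mathbb P(\tilde W\ne W)$ and $\|\mathbb E\tilde W\|$ are $O(n^{-1/2})$. Since $\mathbb E\|g\|^4\le Cn$, Lemma 1 gives $\mathbb E\|\tilde W\|^4\le C$.

Let $S=\sqrt n(\hat\theta_n-\theta_0)$ if the event above holds, $W=\tilde W$, and $\hat\theta_n$ is a zero in $\mathcal B_r$. Otherwise let $S=\tilde W$. In all cases,
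$$\|S-\tilde W\|\le\Delta:=C_0n^{-1/2}\|\tilde W\|(\|\tilde W\|+\|\dot W\|).$$
By Proposition 1, it suffices to prove
$$\sup_{B\in\mathcal C}|\mathbb P(S\in B)-\mathbb P(\tilde W\in B)|\le Cn^{-1/2}. \tag{9}$$

*Conditional covariance.* Let $w_k,\dot w_k$ be the contributions of $\mathbf p_k$ to $\tilde W,\dot W$, and put $\xi_k=w_k-\mathbb E(w_k\mid\mathcal G)$. Let $\Gamma(x,y)$ be the covariance of $\psi_{\theta_0}(x)+\psi_{\theta_0}(y)$ under the $2^d$ coordinate exchanges. If $v^T\Gamma v=0$ almost everywhere, then all $\square_j(v^T\psi_{\theta_0})$ vanish. So $\iint\Gamma$ is positive definite, by (2).

Let $\Gamma_b$ equal $\Gamma$ when $\|\psi_{\theta_0}\|\le b$ at all the exchanged points, and $0$ otherwise. Fix $b$ with $\iint\Gamma_b$ positive definite. For $n\ge b^2$,
$$\sum_k\operatorname{Cov}(\xi_k\mid\mathcal G)\succeq n^{-1}\sum_k\Gamma_b(\mathbf p_k).$$
By Lemma 1, applied entrywise, the right side is at least $c\,\mathrm{Id}$ outside a $\mathcal G$-measurable event of exponentially small probability.

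Apply Theorem 1 conditionally on $\mathcal G$, to both $S-\mathbb E(\tilde W\mid\mathcal G)$ and $\tilde W-\mathbb E(\tilde W\mid\mathcal G)$. The two normal laws coincide. Define $\Delta_k$ as $\Delta$ with $w_k,\dot w_k$ removed from $\tilde W,\dot W$. It remains to bound the expectations of the three terms in Theorem 1.

*The error terms.* The first is $O(n^{-1/2})$ by the third moment assumption. The second is $O(n^{-1/2})$ by Hölder's inequality with exponents $4,4,2$.

For the third, let $\xi_*,w_*,\dot w_*$ be the $\ell^2$ norms of the sequences $\|\xi_k\|,\|w_k\|,\|\dot w_k\|$. Two rows have a joint density bounded by $2^d$, so
$$\mathbb Ew_*^4\le C\big(n^{-1}\mathbb E\|g\|^4+(\mathbb E\|g\|^2)^2\big)\le C.$$
Jensen's inequality gives $\mathbb E\xi_*^4\le C$, and $\mathbb E\dot w_*^2\le C$ by hypothesis 2. Now
$$|\Delta-\Delta_k|\le C_0n^{-1/2}\big[\|w_k\|(\|\tilde W\|+\|\dot W\|)+(\|\tilde W\|+w_*)(\|w_k\|+\|\dot w_k\|)\big].$$
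By the Cauchy–Schwarz inequality,
$$\sum_k\|\xi_k\||\Delta-\Delta_k|\le Cn^{-1/2}\,\xi_*\,(\|\tilde W\|+w_*)\,(\|\tilde W\|+w_*+\|\dot W\|+\dot w_*).$$
The same Hölder inequality proves (9). ∎

We turn to relative errors. The quantity to control is the Laplace transform of $\Psi_n(\theta)$, weighted by its Jacobian:
$$\Phi_n(\zeta,\theta)=\mathbb E\big[\det\dot\Psi_n(\theta)\,e^{n\zeta^T\Psi_n(\theta)}\big].$$

**Proposition 7.** *Assume (H1)–(H4).*

1. *If $f$ is real, $|f|\le2M$ and $\epsilon>0$, then $\mathbb P(|n^{-1}\sum_if(y^{(i)})-\mathbb Ef|>\epsilon)\le Ce^{-cn}$.*
2. *Uniformly for $\theta$ near $\theta_0$ and complex $\zeta$ near $0$,*
$$\Phi_n(\zeta,\theta)=e^{nK_\theta(\zeta)}\big(G_\theta(\zeta)+O(1/n)\big).$$
*The functions $G_\theta$ are holomorphic and uniformly bounded, and $G_\theta(\lambda_\theta)=D_\theta^{-1/2}\det A_\theta$.*
3. *For every $\tau>0$, there is a neighbourhood of $\theta_0$ on which $|\Phi_n(\lambda_\theta+\mathrm it,\theta)|\le Ce^{-cn}$ for all $\|t\|\ge\tau$.*

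*Proof.* 1. Apply (5) to $F=\mathbb E(e^{sf}\mid X)$. The function $s\mapsto\Lambda(\bar F)$ is holomorphic and bounded near $0$, uniformly in $n$. It vanishes at $0$, with derivative $\mathbb Ef$. Hence
$$\mathbb Ee^{s\sum_if(y^{(i)})}\le Ce^{n(s\mathbb Ef+Cs^2)}$$
for small real $s$. Apply Markov's inequality.

2\. For a small complex matrix $S$, put
$$F_S(x)=\mathbb E\big(\exp\{\zeta^T\psi_\theta+\operatorname{tr}(S^T\dot\psi_\theta)\}\mid X=x\big).$$
Let $\partial_S$ be the matrix of partial derivatives in the entries of $S$. By conditional independence of the outputs,
$$\Phi_n(\zeta,\theta)=\det(n^{-1}\partial_S)\,\mathbb E\prod_iF_S(x^{(i)})\Big|_{S=0}. \tag{10}$$
By (5), this expectation is $e^{n\Lambda(\bar F_S)}H_n(S)$, where both $\Lambda(\bar F_S)$ and $H_n(S)$ are holomorphic and uniformly bounded. By Cauchy's estimates, each derivative in (10) that does not fall on the exponential contributes a factor $O(1/n)$. Therefore
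$$\Phi_n=e^{n\Lambda(\bar F_0)}\Big(H_n(0)\det\big[\partial_S\Lambda(\bar F_S)|_{S=0}\big]+O(1/n)\Big).$$
By (3), and because $a_{\bar F_0}$ is constant on cells, the matrix in brackets is $\mathbb E[\dot\psi_\theta\exp(\zeta^T\psi_\theta-a_{\bar F_0}(X))]$. Hypothesis (H3) and Proposition 3 let us replace $\bar F_0$ by $F_0=F_{\zeta,\theta}$ throughout. This proves the claim with
$$G_\theta(\zeta)=D(\rho_{F_0})^{-1/2}\det\mathbb E\big[\dot\psi_\theta\exp(\zeta^T\psi_\theta-a_{F_0}(X))\big].$$

3\. Take $\zeta=\lambda_\theta+\mathrm it$ and $|S_{ab}|\le1/n$. By (H1), $\|F_S-F_{\mathrm it,\theta}\|_\infty\le C(\|\lambda_\theta\|+1/n)$, uniformly in $t$. For $\theta$ near $\theta_0$, (H4) and Proposition 4 bound the expectation in (10) by $Ce^{-cn}$. Apply Cauchy's estimate on this polydisc. ∎

**Theorem 3.** *Assume (H1)–(H4). In the deterministic case, it suffices that $\psi$ be Lipschitz in $(\theta,x)$ and satisfy (H2). For every sufficiently small $r>0$, there are $c,C>0$ such that the following holds.*

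*With probability at least $1-Ce^{-cn}$, the function $\Psi_n$ has exactly one zero in $\mathcal B_r$. Let $\hat\theta_n$ equal this zero on that event. Then, for every $B=B_1\setminus B_2$ with $B_1,B_2\in\mathcal C$,*
$$\Big|\mathbb P(\hat\theta_n\in B)-\int_{B\cap\mathcal B_r}p_n(\theta)\,d\theta\Big|\le\frac Cn\int_{B\cap\mathcal B_r}p_n(\theta)\,d\theta+Ce^{-cn}, \tag{11}$$
*where $p_n$ is given by (1).*

*Proof.* Multiplying $\psi$ by $A^{-1}$ preserves the zeros, the hypotheses and $p_n$. We thus assume $A=\mathrm{Id}$.

*Step 1: local invertibility.* Let $L_s(y)$ be the Lipschitz constant of $\theta\mapsto\psi_\theta(y)-\dot\psi_{\theta_0}(y)\theta$ on $\mathcal B_s$. We have $L_s\le2M$, and $L_s\to0$ almost surely as $s\to0$, by (H2). Fix $r_1$ with $\mathbb EL_{r_1}\le1/8$. By Proposition 7, the event
$$\Omega_n=\Big\{\frac1n\sum_iL_{r_1}(y^{(i)})\le\frac14,\quad\|\dot\Psi_n(\theta_0)-\mathrm{Id}\|\le\frac14,\quad\|\Psi_n(\theta_0)\|\le\frac{r_1}4\Big\}$$
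has probability at least $1-Ce^{-c_1n}$.

On $\Omega_n$, the map $\Psi_n-\mathrm{Id}$ is $\frac12$-Lipschitz on $\mathcal B_{r_1}$. So $\Psi_n$ is injective there, with a $2$-Lipschitz inverse. By Rademacher's theorem, its derivative is $\dot\Psi_n$ almost everywhere, and this derivative has positive determinant. The contraction $\theta\mapsto\theta-\Psi_n(\theta)+w$ shows that every $w$ with $\|w\|\le r_1/4$ is in the image.

Let $\theta_n^*$ be the unique zero in $\mathcal B_{r_1}$. Then $\|\theta_n^*-\theta_0\|\le2\|\Psi_n(\theta_0)\|$. For any fixed $r\le r_1$, Proposition 7 now gives the first assertion, and $\hat\theta_n=\theta_n^*\in\mathcal B_r$ outside an event of exponentially small probability.

*Step 2: a smoothed intensity of zeros.* By Proposition 6 and Taylor's formula, we can fix $\tau>0$ so that assertion 2 of Proposition 7 applies at $\lambda_\theta+\mathrm it$ and
$$\operatorname{Re}K_\theta(\lambda_\theta+\mathrm it)\le-I(\theta)-c\|t\|^2\qquad(\|t\|\le\tau), \tag{12}$$
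for all $\theta$ near $\theta_0$. Let $c_2$ be the exponent in assertion 3 for this $\tau$. Take $r\le r_1/2$ so small that these estimates hold on $\mathcal B_{2r}$, and that $\det A_\theta$, $\det R_\theta$ and $D_\theta$ lie between positive constants there.

Put $\varepsilon=\exp(-n\min(c_1,c_2)/(4q))$. Let $\varphi_\varepsilon$ be the density of $\mathcal N_q(0,\varepsilon^2\mathrm{Id})$, and define
$$\mu_n(\theta)=\mathbb E\big[\varphi_\varepsilon(\Psi_n(\theta))\det\dot\Psi_n(\theta)\big].$$
The Fourier representation of $\varphi_\varepsilon$ on a shifted contour, with Fubini's theorem, gives
$$\mu_n(\theta)=\Big(\frac n{2\pi}\Big)^q\int_{\mathbb R^q}\Phi_n(\zeta,\theta)\,e^{n^2\varepsilon^2\zeta^T\zeta/2}\,dt,\qquad\zeta=\lambda_\theta+\mathrm it.$$
The region $\|t\|>\tau$ contributes at most $C\varepsilon^{-q}e^{-c_2n}\le Ce^{-cn}$.

On $\|t\|\le\tau$, the last exponential is $1+O(1/n)$. Let $g_1(t)$ be the linear Taylor term of $G_\theta(\lambda_\theta+\mathrm it)$, and $k_3(t)$ the cubic term of $K_\theta(\lambda_\theta+\mathrm it)$. By Proposition 7 and (12), the integrand multiplied by $e^{nI(\theta)}$ is
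$$e^{-nt^TR_\theta t/2}\big[G_\theta(\lambda_\theta)(1+nk_3(t))+g_1(t)\big]+O\Big(\big(n^{-1}+\|t\|^2+n\|t\|^4+n^2\|t\|^6\big)e^{-cn\|t\|^2}\Big).$$
The odd terms integrate to zero, and the remainder integrates to $O(n^{-q/2-1})$. Hence, uniformly on $\mathcal B_{2r}$,
$$\mu_n(\theta)=p_n(\theta)(1+O(1/n))+O(e^{-cn}). \tag{13}$$

*Step 3: removing the smoothing.* On $\Omega_n$, the change of variables formula for injective Lipschitz maps [24] gives, for Borel $E\subset\mathcal B_{2r}$,
$$\int_E\varphi_\varepsilon(\Psi_n(\theta))\det\dot\Psi_n(\theta)\,d\theta=\int_{\Psi_n(E)}\varphi_\varepsilon(w)\,dw.$$
By the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes at most $C\varepsilon^{-q}(\mathbb EM^{2q})^{1/2}e^{-c_1n/2}\le Ce^{-cn}$ to the expectation of the left side. Thus
$$\int_E\mu_n=\mathbb E\Big[\mathbf 1_{\Omega_n}\int_{\Psi_n(E)}\varphi_\varepsilon\Big]+O(e^{-cn}). \tag{14}$$

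By Step 1, we may intersect $B_1$ and $B_2$ with $\mathcal B_r$. Let $N$ be the closed $2\sqrt\varepsilon$-neighbourhood of $\partial B$. On $\Omega_n$, the inverse of $\Psi_n$ maps the ball $\{\|w\|\le\sqrt\varepsilon\}$ to points within $2\sqrt\varepsilon$ of $\theta_n^*$. So if $\theta_n^*\in B$, this ball is contained in $\Psi_n(B\cup N)$. If $\theta_n^*\notin B$, it is disjoint from $\Psi_n(B\setminus N)$. The mass of $\varphi_\varepsilon$ outside the ball is at most $q\varepsilon$. By (14),
$$\int_{B\setminus N}\mu_n-Ce^{-cn}\le\mathbb P(\hat\theta_n\in B)\le\int_{B\cup N}\mu_n+Ce^{-cn}.$$
Since $B_1,B_2$ are convex subsets of a fixed ball, $N$ has volume at most $C\sqrt\varepsilon$. Also $p_n\le Cn^{q/2}$. Substituting (13) proves (11). ∎

Because $I(\theta)\to0$ at $\theta_0$, we have $p_n\ge e^{-cn/2}$ on a ball of fixed radius. The remainder in (11) is therefore negligible for errors up to a constant size, that is, up to a multiple of $\sqrt n$ standard deviations. We give one consequence at each end of this range.

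**Corollary 1** (Edgeworth expansion)**.** *In Theorem 3, suppose that $I$ is $C^4$ and $\omega(\theta)=|\det A_\theta|(D_\theta\det R_\theta)^{-1/2}$ is $C^2$ near $\theta_0$. Let $\phi_V$ be the density of $\mathcal N_q(0,V)$. Uniformly in $B\in\mathcal C$,*
$$\mathbb P(\sqrt n(\hat\theta_n-\theta_0)\in B)=\int_B\phi_V(u)\Big[1+\frac{u^T\nabla\log\omega(\theta_0)-\frac16I'''(\theta_0)[u,u,u]}{\sqrt n}\Big]du+O(1/n).$$

*Proof.* Put $\theta=\theta_0+u/\sqrt n$ in (11). We have $\omega(\theta_0)=(\det V)^{-1/2}$ and $\nabla^2I(\theta_0)=V^{-1}$. For small $r$ and $\|u\|\le r\sqrt n$, Taylor's formula bounds the difference of the integrands by $Cn^{-1}(1+\|u\|^6)e^{-c\|u\|^2}$. The remaining region is exponentially negligible. ∎

By the implicit function theorem, this smoothness holds in the deterministic case whenever $\theta\mapsto\psi_\theta$ is $C^4$ in supremum norm.

The corollary shows that **the rate in Theorem 2 is optimal**. Take
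$$\psi_\theta(x)=(x_1-\tfrac12)(x_2-\tfrac12)-\theta-\theta^2,\qquad\theta_0=0.$$
The symmetry $x_1\mapsto1-x_1$ gives $I(\theta)=I_0(\theta+\theta^2)$ with $I_0$ even. So $I'''(0)=6I_0''(0)\ne0$. The correction is then odd and non-zero, and no centred normal law achieves an error $o(n^{-1/2})$.

Theorem 3 also applies to i.i.d. sampling: regard the whole of $Y$ as the output attached to one independent dummy input. Then (H3) is trivial, (H4) follows from (6), and $R$ becomes $\operatorname{Cov}\psi_{\theta_0}\succeq R$. The marginal constraints disappear from (7) and the determinant equals $1$, which gives the classical formula [12]. We mark these objects by $IID$.

**Corollary 2** (comparison of tails)**.** *Under (H1)–(H4), for $\theta$ near $\theta_0$,*
$$I(\theta)-I^{IID}(\theta)=\mathrm{KL}(Q_\theta\,\|\,Q_\theta^{IID})\ge0.$$
*Let $\gamma(t)$ be the infimum of this difference over $t\le\|\theta-\theta_0\|\le r$. There is $t_0>0$ such that, uniformly for $0\le t\le t_0$,*
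$$\mathbb P(\|\hat\theta_n^{LHS}-\theta_0\|>t)\le Ce^{-n\gamma(t)}\,\mathbb P(\|\hat\theta_n^{IID}-\theta_0\|>t).$$

*Proof.* The law $Q_\theta$ is feasible for the i.i.d. problem, so the identity in the proof of Proposition 6 gives the first claim. On the annulus, $p_n\le Ce^{-n\gamma(t)}p_n^{IID}$. Moreover $\gamma(t)\le Ct_0^2$, and integration over $t_0<\|\theta-\theta_0\|<2t_0$ shows that $p_n^{IID}$ gives the annulus mass at least $e^{-Cnt_0^2}$. For small $t_0$, the remainders in both applications of (11) are therefore negligible. ∎

## 5 Application: maximum likelihood in Generalized Linear Models (GLM)

### 5.1 The model

Consider a correctly specified canonical GLM with unit dispersion. Given $X=x$, the response has density $\exp(z\,x^T\theta_0-v(x^T\theta_0))$ with respect to a measure $\nu$. We assume that $\nu$ is not concentrated at one point and that $v(\alpha)=\log\int_{\mathbb R}e^{\alpha z}d\nu(z)$ is finite on $\mathbb R$. This includes Gaussian, logistic and Poisson regression. The score is
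$$\psi_\theta(x,z)=x\,(z-v'(x^T\theta)).$$
By concavity, every zero of $\Psi_n$ maximizes the likelihood.

Since $\mathbb E(\psi_{\theta_0}\mid X)=0$, the score has no additive part, and
$$R=-A=\operatorname{Cov}\psi_{\theta_0}=\int xx^Tv''(x^T\theta_0)\,dx.$$
With conditionally independent responses, LHS and i.i.d. sampling thus have the same asymptotic covariance. A CLT cannot distinguish them.

### 5.2 The saddlepoint formula under LHS

Let
$$k_\theta(x)=x^T(\theta-\theta_0)\,v'(x^T\theta)-v(x^T\theta)+v(x^T\theta_0)$$
be the relative entropy between the response laws at $\theta$ and $\theta_0$, given $x$.

**Proposition 8.** *The GLM satisfies (H1)–(H4), and Theorem 3 holds with*
$$p_n(\theta)=\Big(\frac n{2\pi}\Big)^{d/2}\Big(\frac{\det J_\theta}{D_\theta}\Big)^{1/2}e^{n\Lambda(e^{-k_\theta})},\qquad J_\theta=\int xx^Tv''(x^T\theta)\rho_\theta(x)\,dx.$$
*Moreover, as $u=\theta-\theta_0\to0$,*
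$$I(\theta)-I^{IID}(\theta)=\frac18\sum_j\operatorname{Var}\,\mathbb E\big[v''(X^T\theta_0)(X^Tu)^2\mid X_j\big]+O(\|u\|^5). \tag{15}$$

*Proof.* Hypotheses (H1)–(H3) follow from the smoothness of $v$ and from $v''>0$, with $M=C(1+|z|)$. For (H4), take conditionally independent responses $Z,Z'$. Then
$$1-|F_{\mathrm it,\theta}(x)|^2=\mathbb E\big[1-\cos((Z-Z')t^Tx)\mid X=x\big].$$
Restrict $Z,Z'$ to two bounded sets of positive $\nu$-measure at positive distance. The conditional densities are bounded below on these sets, uniformly in $x$. Lemma 2, applied to $G(x)=t^Tx/\|t\|$, gives $\int|F_{\mathrm it,\theta}|^2\le1-\eta$ for $\|t\|\ge\tau$. Now use (6).

Tilting by $\lambda=\theta-\theta_0$ turns the conditional law of $Z$ into the GLM law at $\theta$, under which $\psi_\theta$ has conditional mean zero. By (8), $\lambda_\theta=\theta-\theta_0$ for both designs. Hence $F_{\lambda_\theta,\theta}=e^{-k_\theta}$ and $R_\theta=-A_\theta=J_\theta$, which gives $p_n$.

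The calculation leading to (8) also gives, for small bounded real $f$,
$$\Lambda(e^f)=\int f+\frac12\int f_{rem}^2+O(\|f\|_\infty^3).$$
Since $I^{IID}(\theta)=-\log\int e^{-k_\theta}$, we obtain
$$I(\theta)-I^{IID}(\theta)=\frac12\sum_j\operatorname{Var}\mathbb E(k_\theta\mid X_j)+O(\|k_\theta\|_\infty^3).$$
Substitute $k_\theta(x)=\frac12v''(x^T\theta_0)(x^Tu)^2+O(\|u\|^3)$. ∎

### 5.3 Example: Poisson regression

Poisson regression, studied numerically in [10], has $v=\exp$. At $X_j=s$, the conditional expectation in (15) is $e^{\theta_{0,j}s}$ times a quadratic polynomial in $s$. The leading coefficient is a positive multiple of $u_j^2$, so this function is not constant when $u_j\ne0$.

The quartic form in (15) is therefore positive for every $u\ne0$. Taking $r$ small in Corollary 2, we find that, for every $d$ and every $\theta_0$,
$$\mathbb P(\|\hat\theta_n^{LHS}-\theta_0\|>t)\le Ce^{-cnt^4}\;\mathbb P(\|\hat\theta_n^{IID}-\theta_0\|>t),\qquad0\le t\le t_0.$$
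The ratio of the two tail probabilities tends to zero as soon as $n^{1/4}t\to\infty$, and it does so exponentially fast for fixed $t>0$.

## 6 Conclusion and prospects

Under LHS, the normal approximation for $Z$-estimators holds at the optimal rate, under hypotheses weaker than those previously used for convergence alone. With exponential moments and the regularity conditions (H1)–(H4), the law of the estimator is known with relative error $O(1/n)$. The stratification enters this law through marginal constraints in an entropy problem and through one determinant.

These results have three limits. Theorem 3 concerns a fixed neighbourhood of $\theta_0$, and a global version would need the product formula far from $F=1$. Discontinuous scores, such as those of quantile regression, are not covered. Finally, the constants depend on $d$ and $q$, so a growing number of inputs would require further work.
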